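\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\def\bR{\mathbb{R}}
\def\bE{\mathbb{E}}
\def\bP{\mathbb{P}}
\def\cD{\mathcal{D}}
\def\cN{\mathcal{N}}
\def\cL{\mathcal{L}}
\def\me{\mathrm{e}}
\def\one{\mathbf{1}}

\begin{document}

\title{Biased min-consensus with time-varying gains:\\ a sharp square-root law for the worst-case input\\ needed to converge in a pre-specified time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The distributed biased min-consensus protocol (DBMC) computes shortest path lengths, and a time-varying gain makes it converge at a pre-specified time $T$ with a bounded control input. This paper determines how small that bound can be. Let the effective diameter be at most $K+1$ and let the initial errors lie in $[0,M]$. In the worst case over graphs of any size, the least peak input attainable with nonnegative gains that depend on time but not on the state is $(1+o(1))\sqrt{2K/\pi}\,M/T$ as $K\to\infty$. One gain, shared by all nodes and depending only on $K$ and $T$, meets this bound on every such graph. The existing gain with fixed parameters can need an input exponential in $K$. Conversely, we construct graphs on which the bound cannot be lowered by any fixed fraction, even if each node has its own gain designed with full knowledge of the graph. The upper bound rests on a new estimate for the continuous-time flow of a concave Bellman operator, which improves the Baillon--Bruck estimate by the optimal asymptotic factor $\sqrt2$. We also characterize the growth rates of the input that a shared gain can attain when the diameter is unknown.
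\end{abstract}

\begin{IEEEkeywords}
Biased Min-consensus, the Shortest Path Problem, Pre-specified Finite Time Control, Input Constraints, Lower Bounds
\end{IEEEkeywords}

\section{Introduction}
In the distributed biased min-consensus protocol (DBMC) of Zhang and Li \cite{ZL}, each node of a weighted graph moves its state toward the smallest sum of a neighbor's state and the connecting weight. The states converge to the distances from a set of sources \cite{ZL}, and do so exponentially when they start as overestimates \cite{MY}. Since these distances are usually passed on to another task, such as path planning, it is useful to have them by a deadline.

Mo and Wang \cite{MW} met such a deadline by making the feedback gain a function of time. Their practical pre-specified finite time (PPT) strategy reaches a chosen accuracy with a bounded gain. Their pre-specified finite time (PT) strategy converges exactly: its gain is unbounded, but they prove that the control input stays continuous, and hence bounded. Huang, Zhou and Mo \cite{HZM} refined the error estimate and treated disturbances. Mo, Qin and Dasgupta \cite{MQD} extended the PT gain, with its bounded input, to generalized Bellman--Ford dynamics, and also gave a fractional-power protocol. Known limits of prescribed-time control concern the integral of the gain \cite{ACVC} and the sensitivity to noise \cite{ALSHG}. As far as we know, the least input that DBMC needs has not been determined.

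This matters because a bounded input can be very large. On a line of $100$ nodes with initial errors $M$ and deadline $T$, the PT gain with parameter values taken from \cite{MW} produces an input above $10^6M/T$. An explicit gain given below keeps the input under $19M/T$ on every graph of the same effective diameter.

We therefore ask how far the input can be reduced by redesigning the time-varying gains. Let the effective diameter be at most $K+1$ and the initial errors lie in $[0,M]$. The contributions are the following.
\begin{itemize}
\item One common gain gives exact convergence at time $T$ with input at most $(\sqrt{2K/\pi}+O(K^{1/3}))M/T$ on every such graph (Theorem \ref{th:gain}). On a line, the input of the existing PT gain is exponential in $K$ for fixed parameters, and is at least of order $K/\ln K$ however they are tuned (Theorem \ref{th:old}). If $K$ is unknown, a common gain can attain a nondecreasing growth rate $\Upsilon(K)$ if and only if $\sum_K 1/(\sqrt K\,\Upsilon(K))<\infty$ (Theorem \ref{th:unknown}).
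\item The constant $\sqrt{2/\pi}$ is optimal even when each node has its own gain function, chosen for the graph at hand. We construct graphs on which, for large $K$, an input limit any fixed fraction below $\sqrt{2K/\pi}\,M/T$ leaves some node with all but an exponentially small part of its initial error (Theorem \ref{th:lower}). These graphs are very large. The bound concerns nonnegative gains that are functions of time, and does not cover state-dependent gains or other feedback laws.
\end{itemize}

The upper bound requires the worst-case speed of DBMC with unit gain. That system is a continuous Krasnosel'ski\u{\i}--Mann iteration. The estimate of Baillon and Bruck \cite{BB96}, extended by Cominetti, Soto and Vaisman \cite{CSV}, bounds its speed at time $\tau$ by $M/\sqrt{\pi\tau}$. For general nonexpansive maps the constant $1/\sqrt\pi$ cannot be lowered uniformly over step sizes \cite{BC}, and it is also the constant in the rates for relaxed value iteration in \cite{LR}. The smaller constant $1/\sqrt{2\pi}$ was obtained in \cite{BB92} for affine maps with step size $1/2$. We show that it is the exact asymptotic constant for the flows of concave Bellman operators (Theorem \ref{th:speed}).

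Section \ref{sec:pre} fixes the notation and the problem. Section \ref{sec:upper} studies common gains, and Section \ref{sec:lower} proves the lower bound for node-dependent gains. Section \ref{sec:num} evaluates the bounds, and Section \ref{sec:con} concludes. Proofs not given in the text are in the Appendix.

\section{Preliminary knowledge}\label{sec:pre}
Let $G$ be a graph with node set $V$, $|V|=n$, neighbor sets $\cN(i)$, weights $w_{ij}=w_{ji}$ and source set $S$. The next assumption is in force throughout.
\begin{assumption}\label{as:graph}
$G$ is finite, connected and undirected, its weights are positive, and $\emptyset\ne S\ne V$.
\end{assumption}
The distance $x_i^*$ from $i$ to $S$ is $0$ on $S$ and satisfies $x_i^*=\min_{j\in\cN(i)}\{x_j^*+w_{ij}\}$ elsewhere.
\begin{definition}[\cite{MW}]
A neighbor attaining this minimum is a true parent of $i$. The effective diameter $\cD(G)$ is the largest number of nodes on a path that always steps to a true parent.
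\end{definition}

For a deadline $T>0$, we consider DBMC in the form $x_i(t)=0$ for $i\in S$ and
\begin{equation}\label{eq:dbmc}
\dot x_i(t)=u_i(t):=-\eta_i(t)\Big(x_i(t)-\min_{j\in\cN(i)}\{x_j(t)+w_{ij}\}\Big),\qquad i\notin S,\quad 0\le t<T.
\end{equation}
\begin{definition}
A gain schedule is a family of functions $\eta_i:[0,T)\to[0,\infty)$, piecewise continuous on compact subintervals and chosen independently of $x(0)$. It is common if all $\eta_i$ are equal. The clock of node $i$ is $\tau_i(t)=\int_0^t\eta_i$. The peak input of a trajectory is $\sup_{t<T}\max_i|u_i(t)|$.
\end{definition}
Write $e_i(t)=x_i(t)-x_i^*$. The following is the overestimation assumption of \cite{MW} together with a bound $M>0$ on the error.
\begin{assumption}\label{as:over}
$0\le e_i(0)\le M$ for all $i\notin S$.
\end{assumption}
\begin{definition}\label{def:U}
$U(G)$ is the infimum of the numbers $U$ for which some gain schedule gives $\lim_{t\to T^-}x(t)=x^*$, with peak input at most $U$, from every initial state satisfying Assumption \ref{as:over}. Further, $U_K=\sup\{U(G):\cD(G)\le K+1\}$.
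\end{definition}
The schedule in this definition may depend on the whole graph. Dividing weights and states by $M$ reduces every statement to $M=1$. Rescaling time preserves the product of the deadline and the peak input.

Let $r_{ij}=w_{ij}+x_j^*-x_i^*\ge0$. Define $F_i(e)=\min_{j\in\cN(i)}\{e_j+r_{ij}\}$ for $i\notin S$ and $F_i(e)=e_i$ for $i\in S$. Then (\ref{eq:dbmc}) reads $\dot e_i=\eta_i(F_i(e)-e_i)$, and with $\one=[1,\dots,1]^\top$,
\begin{equation}\label{eq:F}
F\text{ is order preserving, each }F_i\text{ is concave},\quad F(0)=0,\quad F(e+c\one)=F(e)+c\one\ \ (c\in\bR).
\end{equation}
Every map with these properties satisfies
\begin{equation}\label{eq:nonexp}
\max_i\,[F_i(y)-F_i(y')]\le\max_i\,[y_i-y_i'].
\end{equation}
So it is nonexpansive in the norm $|\cdot|_\infty$ and maps each cube $[a,b]^n$ into itself. Multiples of $\one$ are equilibria, so these cubes are invariant by the comparison principle for cooperative systems \cite{Walter}.

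Under a common gain with clock $\tau(t)$ we have $e(t)=z(\tau(t))$, where
\begin{equation}\label{eq:z}
z'=F(z)-z,\qquad z(0)=e(0).
\end{equation}
This change of time is standard \cite{Orlov} and is used for the same protocol in \cite{MQD}.

Finally, $N_\tau$ denotes a Poisson variable of mean $\tau$, and $\Gamma_k$ a sum of $k$ independent exponential variables of mean $1$. We write
\[
P_k(\tau)=\me^{-\tau}\tau^k/k!,\qquad q_k(\tau)=\bP(N_\tau<k)=\bP(\Gamma_k>\tau).
\]
Thus $q_0=0$ and $q_k'=q_{k-1}-q_k=-P_{k-1}$ for $k\ge1$. The variable $\Gamma_k$ has mean and variance $k$, and $\bE(\Gamma_k-k)^4=3k^2+6k\le9k^2$. The letter $C$ denotes absolute constants that may change from line to line.

\section{Pre-specified finite time control with a common gain}\label{sec:upper}
\subsection{The input of the existing strategies}
Let $\cL_K$ be the line with nodes $0,1,\dots,K$, unit weights and source $0$. Its effective diameter is $K+1$.
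\begin{lemma}\label{le:line}
On $\cL_K$, with $e_j(0)=M$ for $j\ge1$ and a common gain $\eta$ with clock $\tau$,
\[
e_j(t)=Mq_j(\tau(t)),\qquad |u_j(t)|=M\eta(t)P_{j-1}(\tau(t)).
\]
Moreover, $P_{j-1}(s)\ge P_j(j)\ge1/(\me\sqrt j)$ for $s\in[j-1,j]$. If $e(t)\to0$ as $t\to T^-$, the peak input is at least $(\sqrt{2K/\pi}-C)M/T$.
\end{lemma}
The PT gain used in \cite{MW,HZM} and in the first strategy of \cite{MQD} is
\begin{equation}\label{eq:old}
\bar\eta(t)=\gamma+\frac{\bar h}{T-t},\qquad\gamma>0,\quad\bar h=2+2h>0.
\end{equation}
\begin{theorem}\label{th:old}
Under (\ref{eq:old}), the peak input of the trajectory in Lemma \ref{le:line} is at least
\begin{equation}\label{eq:oldbound}
\frac MT\max\Big\{\gamma T+\bar h,\ \frac{\bar h}{\me\sqrt K}\exp\frac{K-\gamma T}{\bar h}\Big\}.
\end{equation}
For $K\ge55$ this is at least $(K/\ln K)M/T$, whatever $\gamma$ and $\bar h$ are.
\end{theorem}
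\begin{proof}
The first entry comes from $|u_1(0)|$. The clock is $\tau(t)=\gamma t+\bar h\ln(T/(T-t))$. When it equals $K$, we have $T/(T-t)\ge\exp((K-\gamma T)/\bar h)$, and Lemma \ref{le:line} with $j=K$ gives the second entry.

Put $B=K/\ln K$ and suppose $\gamma T+\bar h<B$. The function $y\mapsto y\,\me^{(K-B)/y}$ decreases on $(0,K-B]$, an interval that contains $B$. The second entry is therefore at least $B\,\me^{K/B-1}/(\me\sqrt K)=B\sqrt K/\me^2\ge B$.
\end{proof}
\begin{remark}\label{re:ppt}
The PPT strategy of \cite{MW} certifies the deadline $T=KT_s$ on $\cL_K$. During its first period $T_s$, the error $e_1$ falls from $M$ to $M\delta/(1+\delta)$, where $\delta$ is its accuracy parameter. Its peak input is thus at least $KM/((1+\delta)T)$.
\end{remark}

\subsection{The speed of the nominal protocol}
In this subsection $F:\bR^n\to\bR^n$ is any map satisfying (\ref{eq:F}), and $z$ solves (\ref{eq:z}) with $z(0)\in[0,1]^n$. We extend $z$ by $z(s)=z(0)$ for $s<0$. The starting point is the known estimate.
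\begin{lemma}\label{le:bb}
$|z'(\tau)|_\infty\le\min\{1,1/\sqrt{\pi\tau}\}$ for $\tau>0$.
\end{lemma}
\begin{proof}
Both $z$ and $F(z)$ lie in the unit cube. By \cite{BB96,CSV}, if $F$ is a nonexpansive self-map of a closed convex set of diameter $1$ in a normed space and $\alpha\in(0,1)$, the iterates $z_k=(1-\alpha)z_{k-1}+\alpha F(z_{k-1})$ satisfy $\|F(z_k)-z_k\|\le1/\sqrt{\pi k\alpha(1-\alpha)}$. With $\alpha=\tau/k$ this is Euler's scheme for (\ref{eq:z}). Let $k\to\infty$.
\end{proof}

To gain the factor $\sqrt2$, we compare $z$ at two times through a reflection coupling, an idea from \cite{LiRo}. Variation of constants writes $z$ as an average of past values of $F(z)$ with an exponential kernel, which is not symmetric and so cannot be reflected. Concavity lets us merge $m$ such averages into one, whose kernel is nearly symmetric. The next lemma does this. It is a form of the familiar ordering of clairvoyant, feedback and open-loop costs in stochastic control.
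\begin{lemma}\label{le:sandwich}
Let $m\ge1$, let $F^m$ be the $m$-th iterate of $F$, and put $\bar z(s)=\bE z(s-\Gamma_m)$. For all $s\in\bR$,
\begin{align*}
z(s)&\ge\bE F^m(z(s-\Gamma_m))-m\,\bP(\Gamma_{2m}>s)\one,\\
\bar z(s)&\le\bE F^m(\bar z(s-\Gamma_m))+m\,\bP(\Gamma_{2m}>s)\one.
\end{align*}
\end{lemma}
An exact reflection of $\Gamma_m$ about its mean would give a difference of variance $4m$. One can come within a constant of this value.
\begin{lemma}\label{le:couple}
For $m\ge2$ there is a pair $(Y,Y')$, each distributed as $\Gamma_m$, such that $X=Y-Y'$ is symmetric, $|X|\le m$, $\bE X^2\ge4m-146$ and $\bE X^4\le144m^2$.
\end{lemma}
Together these lemmas give the sharp constant for increments over long intervals.
\begin{lemma}\label{le:macro}
There is an absolute constant $m_0$ such that for integers $m\ge m_0$ and all $s,t\ge m^6-3m^5$,
\[
|z(t)-z(s)|_\infty\le\Big(1+\frac Cm\Big)\frac{|t-s|}{\sqrt{2\pi m^6}}+Cm^{-3/2}.
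\]
\end{lemma}
To pass to the derivative we must remove the additive term. For this we use a continuous-time version of the coupling in \cite{CSV}.
\begin{theorem}\label{th:speed}
There is an absolute constant $C_0$ such that, for every $n$, every $F$ satisfying (\ref{eq:F}) and every $z(0)\in[0,1]^n$, the solution of (\ref{eq:z}) obeys
\[
|z'(\tau)|_\infty\le\frac{1+C_0\tau^{-1/6}}{\sqrt{2\pi\tau}},\qquad\tau>0.
\]
The leading constant $1/\sqrt{2\pi}$ cannot be lowered.
\end{theorem}
\begin{proof}
Put $y(s)=F(z(s))$ for $s\ge0$ and $y(s)=z(0)$ for $s<0$. Let $A,B$ be independent exponential variables of mean $1$. For $s,g\ge0$, variation of constants gives $z(s)=\bE y(s-A)$ and
\begin{equation}\label{eq:voc}
z(s+g)-z(s)=\bE\big[\,y(s+g-B)-y(s-A);\ B<g\,\big].
\end{equation}
For $g\ge0$ define $\Delta(s,g)=|z(s+g)-z(s)|_\infty$ if $s\ge0$, and $\Delta(s,g)=1$ if $s<0$. In both cases $|y(s+g)-y(s)|_\infty\le\Delta(s,g)$. Hence (\ref{eq:voc}) gives
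\begin{equation}\label{eq:rec}
\Delta(s,g)\le\bE\Delta(s-A,g^+),\qquad g^+=\begin{cases}g-B+A,&B<g,\\0,&B\ge g,\end{cases}
\end{equation}
and this inequality is trivial for $s<0$. Also $z'(\tau)=\bE[y(\tau)-y(\tau-A)]$, so $|z'(\tau)|_\infty\le\bE\Delta(\tau-A,A)$.

Start from $g_0=A_0$ and iterate (\ref{eq:rec}) with independent copies $(A_j,B_j)$, $j=1,\dots,k$. This yields
\begin{equation}\label{eq:iter}
|z'(\tau)|_\infty\le\bE\Delta(\tau-A_0-\dots-A_k,\ g_k).
\end{equation}
Since $\bE g^+=(g-1+\me^{-g})+(1-\me^{-g})=g$, we have $\bE g_k=1$. The event $g_k>0$ says that the first $k$ partial sums of the variables $A_{j-1}-B_j$ are positive. These variables are independent, identically distributed, symmetric and continuous. By Sparre Andersen's theorem \cite[Ch.~XII]{Feller}, $\bP(g_k>0)=\binom{2k}k4^{-k}\le k^{-1/2}$.

Let $m=\lfloor\tau^{1/6}\rfloor\ge m_0$ and $k=m^5$. By Chebyshev's inequality, $A_0+\dots+A_k\le3m^5$ except with probability at most $Cm^{-5}$. On this event Lemma \ref{le:macro} applies in (\ref{eq:iter}), and $\Delta$ vanishes if $g_k=0$. Therefore
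\[
|z'(\tau)|_\infty\le\frac{1+C/m}{\sqrt{2\pi m^6}}\,\bE g_k+Cm^{-3/2}\,\bP(g_k>0)+Cm^{-5}\le\frac{1+C/m}{\sqrt{2\pi m^6}}.
\]
As $\tau\le(1+C/m)m^6$, the bound follows for $\tau\ge m_0^6$. For smaller $\tau$ it follows from Lemma \ref{le:bb} once $C_0\ge m_0$. Finally, the trajectory of Lemma \ref{le:line} with $M=1$ has $|z'(K)|_\infty\ge P_K(K)\sim1/\sqrt{2\pi K}$.
\end{proof}

\subsection{An asymptotically optimal gain}
The design also covers underestimates, if $K$ bounds a ratio of weights instead of the effective diameter. Let $w_{\min}$ be the smallest edge weight.
\begin{assumption}\label{as:K}
$e(0)\in[a,b]^n$ with $a\le0\le b$ and $b-a\le M$, and one of the following holds:
(i) $a=0$ and $\cD(G)\le K+1$;
(ii) $x(0)\ge0$ and $\max_ix_i^*\le Kw_{\min}$.
\end{assumption}
Case (i) is the setting of Definition \ref{def:U}. The upper estimate on $z_i$ in the next lemma is also found in \cite[Lemma~1]{HZM}.
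\begin{lemma}\label{le:tail}
Under Assumption \ref{as:K}, the solution of (\ref{eq:z}) obeys $aq_K(\tau)\le z_i(\tau)\le bq_K(\tau)$ for all $i$, and $|z'(\tau)|_\infty\le Mq_K(\tau)$.
\end{lemma}
We choose the gain inversely proportional to a bound on the speed. Let
\begin{equation}\label{eq:R}
R_K(\tau)=\min\Big\{1,\ \frac1{\sqrt{\pi\tau}},\ \frac{1+C_0\tau^{-1/6}}{\sqrt{2\pi\tau}},\ \sqrt{q_K(\tau)}\Big\},\qquad\Lambda_K=\int_0^\infty R_K,
\end{equation}
with $R_K(0)=1$. The function $R_K$ is continuous, positive, nonincreasing and integrable. For $t\in[0,T)$ define the clock and the gain by
\begin{equation}\label{eq:new}
\int_0^{\tau(t)}R_K=\frac{\Lambda_Kt}T,\qquad\eta(t)=\dot\tau(t)=\frac{\Lambda_K}{TR_K(\tau(t))}.
\end{equation}
\begin{theorem}\label{th:gain}
Suppose Assumption \ref{as:K} holds. Under the common gain (\ref{eq:new}), $x(t)\to x^*$ and $u(t)\to0$ as $t\to T^-$. The peak input is at most $\Lambda_KM/T$, and
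\[
\Lambda_K\le\sqrt{2K/\pi}+CK^{1/3}.
\]
\end{theorem}
\begin{proof}
Take $M=1$. Since $\tau(t)\to\infty$, Lemma \ref{le:tail} gives $x(t)\to x^*$. The function $z-a\one$ solves the equation in (\ref{eq:z}) within the unit cube. By Lemma \ref{le:bb}, Theorem \ref{th:speed} and Lemma \ref{le:tail}, $|z'|_\infty\le\min\{R_K,q_K\}$. Thus
\[
|u(t)|_\infty\le\frac{\Lambda_K}T\min\Big\{1,\frac{q_K(\tau(t))}{R_K(\tau(t))}\Big\},
\]
and the last ratio tends to $0$. The fourth moment of $\Gamma_K$ gives $\sqrt{q_K(K+y)}\le3K/y^2$ for $y>0$. Hence
\[
\Lambda_K\le\int_0^{K+K^{2/3}}\frac{1+C_0\tau^{-1/6}}{\sqrt{2\pi\tau}}\,d\tau+\int_{K^{2/3}}^\infty\frac{3K}{y^2}\,dy\le\sqrt{2K/\pi}+CK^{1/3}.\qedhere
\]
\end{proof}
\begin{remark}\label{re:explicit}
For large $K$ and fixed $t/T\in(0,1)$, the gain (\ref{eq:new}) is close to the ramp $2Kt/T^2$. We have not computed $C_0$. Deleting the third entry of (\ref{eq:R}) gives a fully explicit gain. The same proof, with the integral split at $2K$, bounds its peak input by $(2\sqrt{2K/\pi}+3)M/T$ for every $K\ge1$.
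\end{remark}
\begin{remark}\label{re:freeze}
For PPT control with tolerance $\varepsilon M$, hold the gain constant from the first time at which $q_K(\tau(t))\le\varepsilon$. This time precedes $T$, and the gain is then bounded. The input bound persists because $R_K$ is nonincreasing.
\end{remark}

\subsection{Gains that do not know the diameter}
Unlike (\ref{eq:old}), the gain (\ref{eq:new}) uses $K$. The next theorem gives the exact cost of doing without it. For example, the growth rate $\sqrt K\ln^2(K+1)$ is attainable, while $\sqrt K\ln(K+1)$ is not.
\begin{theorem}\label{th:unknown}
Let $\Upsilon(1)\le\Upsilon(2)\le\cdots$ be positive. The following are equivalent.
\begin{itemize}
\item There are a common gain and a number $c$ such that, for every $K$, every graph with $\cD(G)\le K+1$ and every initial state satisfying Assumption \ref{as:over}, $x(t)\to x^*$ as $t\to T^-$ with peak input at most $c\Upsilon(K)M/T$.
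\item $\sum_{K\ge1}1/(\sqrt K\,\Upsilon(K))<\infty$.
\end{itemize}
\end{theorem}
\begin{proof}
Suppose such a gain exists. Its clock tends to infinity by Lemma \ref{le:line}. While the clock passes from $K-1$ to $K$, the last node of $\cL_K$ moves by at least $M/(\me\sqrt K)$. This takes time at least $T/(c\,\me\sqrt K\,\Upsilon(K))$. These times sum to at most $T$, so the series converges.

Conversely, let $g_k=\sqrt k\min\{\Upsilon(k),k\}$ and $B=4\sum_k1/g_k<\infty$. Use the gain $Bg_k/T$ while the clock is in $[4(k-1),4k)$. These phases last $T$ in total, so Lemma \ref{le:tail} gives convergence. In phase $k$, Lemma \ref{le:bb} gives $|z'|_\infty\le M/\sqrt k$. The input is therefore at most $B\Upsilon(K)M/T$ if $k\le K$. If $k>K$, then
\[
q_K(\tau)\le2^K\bE2^{-N_\tau}=2^K\me^{-\tau/2}\le\me^{1-k}.
\]
By Lemma \ref{le:tail}, the input is then at most $Bk^{3/2}\me^{1-k}M/T\le2BM/T$. Take $c=B\max\{1,2/\Upsilon(1)\}$.
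\end{proof}

\section{The lower bound for node-dependent gains}\label{sec:lower}
Lemma \ref{le:line} shows that Theorem \ref{th:gain} is asymptotically optimal among common gains. That argument fails for node-dependent gains. There is no longer a single clock, and a node whose error equals that of its parent can follow the parent with an arbitrarily high gain without moving faster than it does.

We build a graph in which every node has many children, so many that some long path of children must have nearly equal clocks. A test initial state on that path shows that these clocks are slow. Following slow children from the source then leads to a node that cannot converge in time.

\subsection{The graph}
We use Zykov's graphs \cite{Zykov} with the orientation considered by Kierstead and Trotter \cite{KT}.
\begin{lemma}\label{le:zykov}
For all positive integers $\chi$ and $L$ there is a finite acyclic digraph $H$ with at most one directed path from any vertex to any other, such that every coloring of its vertices with $\chi$ colors has a monochromatic directed path with $L$ vertices.
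\end{lemma}
Fix $K\ge2$, take $M=1$ and put $\beta=K^{-2}$. Let $\mathcal A$ be the set of $2\me^{2K}$-Lipschitz functions from $[0,\sqrt K]$ to $[0,2K]$. By the Arzel\`a--Ascoli theorem, $\mathcal A$ can be partitioned into a finite number $\chi$ of classes, each of diameter at most $\beta$ in the uniform norm. Let $H$ be given by Lemma \ref{le:zykov} for this $\chi$ and $L=2K$.

The graph $G_K$ has levels $0,\dots,K$, and level $0$ is the only source. For each node $p$ on a level $\ell<K$, place a new copy $H_p$ of $H$ on level $\ell+1$, and add a \emph{parent arc} from every vertex of $H_p$ to $p$. The resulting digraph is acyclic. Let $d_v$ be the largest number of arcs on a directed path starting at $v$. Replace each arc $v\to v'$ by an undirected edge. Its weight is $d_v-d_{v'}\ge1$ for a parent arc, and $d_v-d_{v'}+\beta$ for an arc inside a copy of $H$. For general $M$, multiply all weights by $M$.

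The quantity $w_{vv'}+d_{v'}-d_v$ is $0$ along parent arcs, $\beta$ along the other arcs, and at least $2$ against any arc. Hence $x_v^*=d_v$, the only true parent of $v\in H_p$ is $p$, and $\cD(G_K)=K+1$. Under Assumption \ref{as:over} the errors stay in $[0,1]$, so an edge used against its arc never attains the minimum. Thus
\begin{equation}\label{eq:GK}
\dot e_v=\eta_v\Big(\min\Big\{e_p,\ \min_{v\to v'\text{ in }H_p}(e_{v'}+\beta)\Big\}-e_v\Big),\qquad v\in H_p.
\end{equation}
In particular, $e_v$ depends only on the initial errors of $v$ and of the nodes reachable from $v$ along arcs.

\subsection{Every node has a slow child}
Fix $\kappa\in(0,1)$. After rescaling time, an input limit of $\kappa\sqrt{2K/\pi}\,M/T$ takes the following form.
\begin{assumption}\label{as:limit}
$M=1$, $T=\kappa\sqrt{2K/\pi}$, and the gain schedule on $G_K$ has peak input at most $1$ from every initial state satisfying Assumption \ref{as:over}.
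\end{assumption}
Let $\hat e$ be the \emph{reference trajectory}, in which every non-source node starts with error $1$.
\begin{lemma}\label{le:ref}
Suppose Assumption \ref{as:limit} holds and $v\in H_p$. Then $\hat e_v$ is nonincreasing, $\hat e_v\ge\hat e_p$, and $\dot{\hat e}_v=\eta_v(\hat e_p-\hat e_v)$. Moreover, the function $\min\{\tau_v,2K\}$, continued as a constant on $[T,\sqrt K]$, belongs to $\mathcal A$.
\end{lemma}
Choose $\theta\in(0,1/4)$, depending only on $\kappa$, so small that
\begin{equation}\label{eq:mu}
\mu:=\Big(\frac\kappa{1-2\theta}+\theta\sqrt{\frac\pi2}\Big)^2<\frac{\ln(1+\theta)}\theta.
\end{equation}
This is possible because the two sides tend to $\kappa^2$ and $1$ as $\theta\to0$. Put $\epsilon=\theta^2/20$ and define a comparison clock
\begin{equation}\label{eq:sigma}
\sigma(t)=\frac\pi2\Big(\frac t{1-2\theta}+\theta\sqrt K\Big)^2,\qquad\dot\sigma=\frac{\sqrt{2\pi\sigma}}{1-2\theta}\ge\pi\theta\sqrt K.
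\end{equation}
It is convex, and $\pi\theta^2K/2\le\sigma\le\mu K<K$ on $[0,T]$.
\begin{lemma}\label{le:slow}
Suppose Assumption \ref{as:limit} holds and $K$ is large enough in terms of $\kappa$. For every node $p$ on a level below $K$ there is $v\in H_p$ such that
\begin{equation}\label{eq:slow}
\tau_v(t')-\tau_v(t)\le\sigma(t')-\sigma(t)+2/K
\end{equation}
whenever $0\le t\le t'<T$ and $\hat e_p(t')\ge1-\epsilon$.
\end{lemma}
The lemma restricts the gain of $v$ only until its parent has made progress $\epsilon$. After that time we use the input limit itself. One exponential comparison function handles both periods.
\begin{theorem}\label{th:lower}
For each $\kappa\in(0,1)$ there are $c>0$ and $K_0$ such that the following holds for all $K\ge K_0$ and $M,T>0$. Suppose a gain schedule on $G_K$ has peak input at most $\kappa\sqrt{2K/\pi}\,M/T$ from every initial state satisfying Assumption \ref{as:over}. Then, when all non-source errors start at $M$, some node $i$ obeys
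\[
e_i(t)\ge(1-\me^{-cK})M\qquad\text{for all }t<T.
\]
\end{theorem}
\begin{proof}
Rescale so that Assumption \ref{as:limit} holds. Let $i_0$ be the source, and let $i_\ell$ be the child of $i_{\ell-1}$ given by Lemma \ref{le:slow}. Define
\[
a_\ell(t)=1-\hat e_{i_\ell}(t),\qquad b_\ell(t)=\omega^\ell\me^{\theta\sigma(t)},\qquad\omega=\frac{\me^{2\theta/K}}{1+\theta}.
\]
We show by induction that $a_\ell\le b_\ell$ on $[0,T)$. For $\ell=0$ we have $a_0=1\le b_0$.

Let $\ell\ge1$ and write $\tau$ for the clock of $i_\ell$. Since $a_{\ell-1}$ is nondecreasing, the times with $a_{\ell-1}(t)\le\epsilon$ form an initial interval, possibly empty. For such $t$, Lemma \ref{le:ref}, the induction hypothesis and (\ref{eq:slow}) give
\begin{align*}
a_\ell(t)&=\int_0^t\me^{-(\tau(t)-\tau(s))}a_{\ell-1}(s)\,d\tau(s)
\le b_{\ell-1}(t)\int_0^t\me^{-(\tau(t)-\tau(s))}\me^{-\theta(\sigma(t)-\sigma(s))}\,d\tau(s)\\
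&\le b_{\ell-1}(t)\,\me^{2\theta/K}\int_0^t\me^{-(1+\theta)(\tau(t)-\tau(s))}\,d\tau(s)\le\omega b_{\ell-1}(t)=b_\ell(t).
\end{align*}
At all remaining times $b_{\ell-1}\ge a_{\ell-1}>\epsilon$. By (\ref{eq:sigma}) and the input limit, for large $K$,
\[
\dot b_\ell=\theta\dot\sigma\,\omega b_{\ell-1}\ge\frac{\pi\theta^2\epsilon\sqrt K}{1+\theta}\ge1\ge\dot a_\ell.
\]
So $a_\ell\le b_\ell$ persists. If the initial interval is empty, we start from $a_\ell(0)=0\le b_\ell(0)$. This completes the induction.

It follows that $a_K(t)\le\exp(2\theta-K[\ln(1+\theta)-\theta\mu])$. The bracket is positive by (\ref{eq:mu}). Take $c$ to be half of it, and enlarge $K_0$ so that $cK_0\ge2\theta$.
\end{proof}
\begin{theorem}\label{th:main}
With $U_K$ as in Definition \ref{def:U},
\[
U_K=(1+o(1))\sqrt{\frac{2K}\pi}\,\frac MT\qquad\text{as }K\to\infty.
\]
The same holds if exact convergence is relaxed to $\limsup_{t\to T^-}|e(t)|_\infty\le\varepsilon M$ for any fixed $\varepsilon\in(0,1)$.
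\end{theorem}
\begin{proof}
Theorem \ref{th:gain} gives the upper bound. Theorem \ref{th:lower}, applied with every $\kappa<1$, gives the lower bound, since $1-\me^{-cK}>\varepsilon$ for large $K$.
\end{proof}

\section{Numerical illustration}\label{sec:num}
Table \ref{tab} evaluates the closed-form bounds above; no simulation is involved. The parameter values $h=2$, $\gamma=1$, $T=4$ and $\delta=10^{-4}$ occur in the simulations of \cite{MW}. The first two rows are lower bounds on the line $\cL_K$ with initial errors $M$. The third is an upper bound for all graphs with $\cD(G)\le K+1$ under Assumption \ref{as:over}.
\begin{table}[h]
\centering
\caption{Peak input in units of $M/T$}\label{tab}
\begin{tabular}{lccc}
\hline
&$K=49$&$K=99$&$K=199$\\\hline
PT gain (\ref{eq:old}), by (\ref{eq:oldbound})&$\ge570$&$\ge1.6\times10^6$&$\ge2.0\times10^{13}$\\
PPT gain, by Remark \ref{re:ppt}&$\ge48.9$&$\ge98.9$&$\ge198.9$\\
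Explicit gain of Remark \ref{re:explicit}&$\le14.2$&$\le18.9$&$\le25.6$\\
Leading term $\sqrt{2K/\pi}$&$5.6$&$7.9$&$11.3$\\\hline
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:con}
For initial errors in $[0,M]$ and effective diameter at most $K+1$, the least worst-case input with which a gain schedule makes DBMC converge at time $T$ is asymptotically $\sqrt{2K/\pi}\,M/T$. To leading order, this worst case is not improved by giving nodes different gains, by knowing the graph, or by asking only that the error be halved. A common gain that grows roughly linearly in time attains it. The graphs $G_K$ are very large and contain many nearly shortest paths. It remains open how much node-dependent gains can save on graphs of bounded degree, or of size polynomial in $K$.

\appendix

\noindent{\bf Proof of Lemma \ref{le:line}:} The functions $Mq_j(\tau(t))$ solve $\dot e_j=\eta(e_{j-1}-e_j)$ and are nondecreasing in $j$. So the minimum in (\ref{eq:dbmc}) is attained at $j-1$, and they are the solution by uniqueness. On $[j-1,j]$ the function $P_{j-1}$ decreases to $P_{j-1}(j)=P_j(j)$. Stirling's bounds give $P_j(j)\ge1/(\me\sqrt j)$ and $P_j(j)\ge\me^{-1/(12j)}/\sqrt{2\pi j}$. If $e_1=M\me^{-\tau}$ tends to $0$, then $\tau\to\infty$, and
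\[
\int_0^T|u(t)|_\infty\,dt\ge M\sum_{j=1}^K\int_{j-1}^jP_{j-1}(s)\,ds\ge M\sum_{j=1}^KP_j(j)\ge M\big(\sqrt{2K/\pi}-C\big).
\]

\medskip\noindent{\bf Proof of Lemma \ref{le:sandwich}:} For continuous $f:\bR\to[0,1]^n$, put $(\Pi f)(s)=\bE f(s-\Gamma_1)$ and $(Ff)(s)=F(f(s))$. Both operators preserve order, and $\Pi Ff\le F\Pi f$ by Jensen's inequality. Exchanging adjacent factors repeatedly gives
\begin{equation}\label{eq:order}
\Pi^mF^mf\le(\Pi F)^mf\le F^m\Pi^mf.
\end{equation}
For $s\ge0$, variation of constants gives $z(s)-(\Pi Fz)(s)=\me^{-s}[z(0)-F(z(0))]$. Hence $|z(s)-(\Pi Fz)(s)|_\infty\le\bP(\Gamma_1>s)$, and this also holds for $s<0$. Since $F$ is nonexpansive, induction gives
\[
\big|((\Pi F)^{j-1}z)(s)-((\Pi F)^jz)(s)\big|_\infty\le\bP(\Gamma_j>s),\qquad j\ge1.
\]
Sum over $j\le m$ and use (\ref{eq:order}). With $\rho(s)=m\bP(\Gamma_m>s)\one$ and $\bar z=\Pi^mz$, we obtain
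\[
\Pi^mF^mz-\rho\le z\le F^m\bar z+\rho.
\]
The left inequality gives the first claim. Evaluating the right one at $s-\Gamma_m$ and taking expectations gives the second.

\medskip\noindent{\bf Proof of Lemma \ref{le:couple}:} Let $Y$ be distributed as $\Gamma_m$, with density $f$. Define $\phi$ on $(0,\infty)$ by $\bP(Y\ge\phi(y))=\bP(Y\le y)$. Then $\phi$ is a smooth decreasing involution that preserves the law of $Y$. Since $(yf(y))'=(m-y)f(y)$, integration by parts gives
\[
c:=-\mathrm{Cov}(Y,\phi(Y))=\bE[(m-Y)\phi(Y)]=\bE\big[Y|\phi'(Y)|\big].
\]
The boundary term $yf(y)\phi(y)$ vanishes at infinity. It vanishes at $0$ because $yf(y)\le m\bP(Y\le y)=m\bP(Y\ge\phi(y))$ and $Y$ has finite mean.

Replace $Y$ by $\phi(Y)$ and use $\phi'(\phi(y))\phi'(y)=1$. This shows that also $c=\bE[\phi(Y)/|\phi'(Y)|]$. Averaging the two expressions, and then using the arithmetic--geometric mean inequality and Jensen's inequality, we get
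\[
c\ge\bE\sqrt{Y\phi(Y)}\ge\exp(\bE\ln Y)\ge\frac1{\bE[1/Y]}=m-1.
\]
Thus $X_0=Y-\phi(Y)$ has $\bE X_0^2=2m+2c\ge4m-2$. Also $\bE X_0^4\le16\,\bE(Y-m)^4\le144m^2$.

Put $Y'=\phi(Y)$ if $|X_0|\le m$, and $Y'=Y$ otherwise. The condition $|X_0|\le m$ is invariant under $\phi$, so $Y\mapsto Y'$ is again an involution that preserves the law. Hence $(Y,Y')$ is exchangeable and $X$ is symmetric. Finally, $|X|\le\min\{m,|X_0|\}$ and $\bE X^2\ge\bE X_0^2-\bE X_0^4/m^2\ge4m-146$.

\medskip\noindent{\bf Proof of Lemma \ref{le:macro}:} Put $\lambda=m^{-5/2}$. By Lemma \ref{le:bb}, $z$ is $\lambda$-Lipschitz on $[m^5/2,\infty)$. For $t\ge m^5$ it follows that
\begin{equation}\label{eq:close}
|\bar z(t+m)-z(t)|_\infty\le\lambda\,\bE|\Gamma_m-m|+\bP(\Gamma_m-m>m^5/2)\le Cm^{-2}.
\end{equation}
Define $D(s,t)=\max_i[\bar z_i(t+m)-z_i(s)]\in[-1,1]$. For $s,t\ge m^5$,
\begin{align}
D(s,t)&\le\min\{1,\lambda|t-s|\}+Cm^{-2},\label{eq:D1}\\
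D(s,t)&\le\bE D(s-Y,t-Y')+Cm^{-8}.\label{eq:D2}
\end{align}
Here (\ref{eq:D1}) follows from (\ref{eq:close}). In (\ref{eq:D2}) the pair $(Y,Y')$ is that of Lemma \ref{le:couple}. That inequality uses Lemma \ref{le:sandwich}, inequality (\ref{eq:nonexp}) for $F^m$, and Chebyshev's bound $\bP(\Gamma_{2m}>m^5)\le Cm^{-9}$.

Now fix $s,t\ge m^6-3m^5$ and let $J=m^5-5m^4$. Take independent copies $(Y_j,Y_j')$ of the pair and put
\[
s_j=s-\sum_{l\le j}Y_l,\qquad t_j=t-\sum_{l\le j}Y_l',\qquad g_j=\pm(t_j-s_j),
\]
with the sign fixed so that $g_0=|t-s|$. The increments of $g_j$ are independent copies of $X$. Let $\mathcal B$ be the event $\min\{s_J,t_J\}<m^5$. On $\mathcal B$, one of two variables distributed as $\Gamma_{Jm}$ exceeds its mean by more than $m^5$. Hence $\bP(\mathcal B)\le2m^{-4}$.

Let $\nu$ be the first $j$ at which $j=J$, or $g_j<0$, or $\min\{s_j,t_j\}<m^5$. Iterating (\ref{eq:D2}) up to this bounded stopping time gives
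\begin{equation}\label{eq:stop}
D(s,t)\le\bE D(s_\nu,t_\nu)+Cm^{-3}.
\end{equation}
Let $\xi$ be uniform on $[-1/\lambda,1/\lambda]$ and independent of everything else. For $g\in\bR$ define
\[
\psi_j(g)=\bE\,\mathrm{sign}(g+\xi+g_J-g_j).
\]
Then $\psi_J(g)=\max\{-1,\min\{1,\lambda g\}\}$. Each $\psi_j$ is odd, $\lambda$-Lipschitz and bounded by $1$ in absolute value, and $\psi_j(g_j)$ is a martingale.

Outside $\mathcal B$ there are two cases. If $g_\nu\ge0$, then $\nu=J$ and $\min\{1,\lambda|g_\nu|\}=\psi_\nu(g_\nu)$. If $g_\nu<0$, then $|g_\nu|\le m$ and $\lambda|g_\nu|\le\psi_\nu(g_\nu)+2\lambda m$. On $\mathcal B$ we use $D\le1\le\psi_\nu(g_\nu)+2$. By (\ref{eq:D1}), (\ref{eq:stop}) and optional stopping,
\begin{equation}\label{eq:Dpsi}
D(s,t)\le\psi_0(g_0)+Cm^{-3/2}.
\end{equation}
By symmetry, $\psi_0(g_0)=\bP(|\xi+g_J-g_0|<g_0)$. The Berry--Esseen theorem \cite[Ch.~XVI]{Feller} shows that the distribution function of $g_J-g_0$ differs from the centered normal one with variance $J\bE X^2$ by at most
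\[
\frac{3\,\bE|X|^3}{(\bE X^2)^{3/2}\sqrt J}\le Cm^{-5/2}.
\]
Conditioning on $\xi$ and using $J\bE X^2\ge4m^6(1-C/m)$, we obtain
\[
\psi_0(g_0)\le\frac{2g_0}{\sqrt{2\pi J\bE X^2}}+Cm^{-5/2}\le\Big(1+\frac Cm\Big)\frac{|t-s|}{\sqrt{2\pi m^6}}+Cm^{-5/2}.
\]
Together with (\ref{eq:close}) and (\ref{eq:Dpsi}), this bounds $\max_i[z_i(t)-z_i(s)]$ as required. No order between $s$ and $t$ was assumed, so exchanging them completes the proof.

\medskip\noindent{\bf Proof of Lemma \ref{le:tail}:} In either case of Assumption \ref{as:K}, each node $i_\ell$ has a chain of true parents $i_\ell,\dots,i_0\in S$ with $\ell\le K$. Along it, $z_{i_0}=0$ and $z_{i_k}'\le z_{i_{k-1}}-z_{i_k}$. Induction gives $z_{i_k}\le bq_k\le bq_K$.

In case (i) the lower estimate is $z\ge0$, which follows from the invariance of cubes. In case (ii), let $\underline z(\tau)=\bE F^{N_\tau}(e(0))$. By Jensen's inequality,
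\[
\underline z'=\bE F^{N_\tau+1}(e(0))-\underline z\le F(\underline z)-\underline z,
\]
so $z\ge\underline z$ by comparison. For every $k$ we have $F^k(e(0))\ge a\one$. The vector $x^*+F^k(e(0))$ is the $k$-th Bellman--Ford iterate of $x(0)\ge0$. By induction on $k$, its $i$-th entry is at least $\min\{x_i^*,kw_{\min}\}$. Thus $F^k(e(0))\ge0$ for $k\ge K$, and $\underline z\ge aq_K\one$.

Finally, $z$ and $F(z)$ both lie in $[aq_K,bq_K]^n$, so $|z'|_\infty\le Mq_K$.

\medskip\noindent{\bf Proof of Lemma \ref{le:zykov}:} We recall the standard construction. Let $Z_1$ be a single vertex. To form $Z_{k+1}$, take disjoint copies of $Z_1,\dots,Z_k$. For each choice of one vertex from every copy, add a new vertex with arcs to the $k$ chosen ones. A new vertex has no incoming arc and exactly one arc into each copy. So acyclicity and the uniqueness of directed paths are preserved.

Every proper coloring of $Z_k$ uses at least $k$ colors. Indeed, if this holds for $Z_1,\dots,Z_k$, one can successively choose vertices of $k$ distinct colors from their copies in $Z_{k+1}$. The vertex added for that choice needs a further color.

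Take $H=Z_{\chi L}$ and apply the Gallai--Roy argument. Suppose a coloring with $\chi$ colors has no monochromatic directed path with $L$ vertices. Label each vertex by its color and by the largest number of vertices on a monochromatic directed path starting there. The two ends of an arc get different labels. This is a proper coloring with at most $\chi(L-1)$ labels, a contradiction.

\medskip\noindent{\bf Proof of Lemma \ref{le:ref}:} Solve the linear equations $\dot{\hat e}_v=\eta_v(\hat e_p-\hat e_v)$, $\hat e_v(0)=1$, level by level. The value $\hat e_v(t)$ is a weighted average of $1$ and of past values of $\hat e_p$. If $\hat e_p\le1$ is nonincreasing, it follows that $\hat e_v\ge\hat e_p$, and hence that $\hat e_v$ is nonincreasing. The minimum in (\ref{eq:GK}) then equals $\hat e_p$, so these functions are the reference trajectory.

Now change the initial error of $v$ alone from $1$ to $0$. By acyclicity, the minimum in the equation of $v$ is unchanged. The new error of $v$ is therefore $\hat e_v-\me^{-\tau_v}$. Both errors are $1$-Lipschitz by Assumption \ref{as:limit}, so $\eta_v\me^{-\tau_v}\le2$ almost everywhere. Thus $\min\{\tau_v,2K\}$ is $2\me^{2K}$-Lipschitz.

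\medskip\noindent{\bf Proof of Lemma \ref{le:slow}:} Let $I=\{t\in[0,T):\hat e_p(t)\ge1-\epsilon\}$. This is an initial interval, and we may assume it is nonempty. Color each $v\in H_p$ by the class of $\min\{\tau_v,2K\}$ in $\mathcal A$. Lemma \ref{le:zykov} gives a monochromatic path $v_{2K}\to\dots\to v_1$. We prove (\ref{eq:slow}) for $v=v_1$, and write $s(t)=\tau_{v_1}(t)$. As long as $s(t)\le K+1$,
\begin{equation}\label{eq:clocks}
|\tau_{v_j}(t)-s(t)|\le\beta,\qquad j=1,\dots,2K.
\end{equation}

\emph{Step 1: a test trajectory.} Start the nodes of the path with error $0$, and all other non-source nodes with error $1$. Consider an arc $v_j\to v'$ of $H_p$ that does not belong to the path. Then $v'$ neither equals nor reaches any $v_i$. For $i\ge j$ this would create a cycle, and for $i<j$ it would create a second path from $v_j$ to $v_i$. So $v'$ follows the reference trajectory, as does $p$, and $\hat e_{v'}\ge\hat e_p$ by Lemma \ref{le:ref}. With $y_0=\hat e_p$ and $y_j=e_{v_j}$, equation (\ref{eq:GK}) becomes
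\begin{equation}\label{eq:test}
\dot y_j=\eta_{v_j}\big(\min\{y_0,\,y_{j-1}+\beta\}-y_j\big),\qquad y_j(0)=0,\qquad j=1,\dots,2K.
\end{equation}
Let $Q_j(\tau)=\bP(N_\tau\ge j)$. This function is $1$-Lipschitz, and for $j\ge1$ it satisfies $Q_j'=Q_{j-1}-Q_j$ and $Q_j(0)=0$. For $t\in I$ with $s(t)\le K+1$, we claim that
\begin{equation}\label{eq:approx}
|y_j(t)-Q_j(s(t))|\le\epsilon+3j\beta\le\epsilon+6/K,\qquad j=0,\dots,2K.
\end{equation}
For $j=0$ this is the definition of $I$. If it holds for $j-1$, the minimum in (\ref{eq:test}) is within $\epsilon+(3j-2)\beta$ of $\min\{1,Q_{j-1}(s)\}=Q_{j-1}(s)$. By (\ref{eq:clocks}), it is then within $\epsilon+(3j-1)\beta$ of $Q_{j-1}(\tau_{v_j})$. Variation of constants gives the same bound for $|y_j-Q_j(\tau_{v_j})|$. Another use of (\ref{eq:clocks}) proves (\ref{eq:approx}).

\emph{Step 2: a large gap.} Put $f_j=\min\{y_j,1-\epsilon\}$. Let $t\in I$ satisfy $s(t)\le\sigma(t)$. We claim that for some $j\in\{1,\dots,2K\}$,
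\begin{equation}\label{eq:gap}
f_{j-1}(t)-y_j(t)\ge\frac{1-\theta}{\sqrt{2\pi\sigma(t)}}.
\end{equation}
We omit the argument $t$. Below, $o(1)$ refers to $K\to\infty$ with $\theta$ fixed, and is uniform because $\sigma\ge\pi\theta^2K/2$. Let $W=\lceil\theta\sqrt\sigma\rceil$. By the central limit theorem,
\[
\bP\big(\lceil\sigma\rceil\le N_\sigma<\lceil\sigma\rceil+W\big)=\int_0^\theta\frac{\me^{-y^2/2}}{\sqrt{2\pi}}\,dy+o(1)\ge\frac{\theta(1-\theta^2/6)}{\sqrt{2\pi}}-o(1).
\]
Write $N_\sigma$ as the sum of independent variables $N_s$ and $N_{\sigma-s}$, and condition on the second. This gives an integer $j_0\le\lceil\sigma\rceil$ for which $\bP(j_0\le N_s<j_0+W)$ is at least the probability above. A negative $j_0$ may be replaced by $0$, and $j_0+W\le2K$. The new probability equals $Q_{j_0}(s)-Q_{j_0+W}(s)$.

By (\ref{eq:approx}) and $Q_j\le1$, we also have $|f_j-Q_j(s)|\le\epsilon+6/K$. Since $\epsilon=\theta^2/20$ and $\theta<1/4$,
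\[
f_{j_0}-f_{j_0+W}\ge\frac{\theta(1-\theta^2/6)}{\sqrt{2\pi}}-2\epsilon-o(1)\ge\frac{\theta(1-\theta/3)}{\sqrt{2\pi}}-o(1).
\]
For large $K$, one of the $W$ differences $f_{j-1}-f_j$ in this range is therefore at least $(1-\theta)/\sqrt{2\pi\sigma}$. For that $j$ we have $f_j<1-\epsilon$, so $f_j=y_j$. This proves (\ref{eq:gap}).

\emph{Step 3: the clock is slow.} Let $t_k$ be the first time at which $s=k/K$, when there is one. We show by induction that
\begin{equation}\label{eq:step}
\sigma(t_{k+1})-\sigma(t_k)\ge1/K\qquad\text{whenever }t_{k+1}\in I.
\end{equation}
The earlier cases of (\ref{eq:step}) give $s(t_k)=k/K\le\sigma(t_k)<K$. So Step 2 applies at $t_k$ and provides an index $j$.

By (\ref{eq:clocks}), every clock on the path advances during $[t_k,t_{k+1}]$ by at least $1/K-2\beta$ and at most $3/K$. The bracket in (\ref{eq:test}) has absolute value at most $1$, so each $y_i$ with $i\ge1$ stays within $3/K$ of $y_i(t_k)$. On $I$ we have $f_0=1-\epsilon$ and $\min\{y_0,y_{j-1}+\beta\}\ge f_{j-1}$. Hence, throughout $[t_k,t_{k+1}]$, the bracket for the index $j$ is at least $(1-\theta)/\sqrt{2\pi\sigma(t_k)}-6/K$.

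The test trajectory obeys the input limit $|\dot y_j|\le1$. For large $K$ it follows that
\[
t_{k+1}-t_k\ge y_j(t_{k+1})-y_j(t_k)\ge\Big(\frac1K-\frac2{K^2}\Big)\Big(\frac{1-\theta}{\sqrt{2\pi\sigma(t_k)}}-\frac6K\Big)\ge\frac{1-2\theta}{K\sqrt{2\pi\sigma(t_k)}}=\frac1{K\dot\sigma(t_k)}.
\]
Since $\sigma$ is convex, (\ref{eq:step}) follows.

Finally, let $t\le t'$ lie in $I$. The interval $[t,t']$ contains at least $K(s(t')-s(t))-2$ of the intervals $[t_k,t_{k+1}]$. Summing (\ref{eq:step}) over them gives (\ref{eq:slow}).

\end{document}
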